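# Covering Numbers and Robust VC-Dimension Bounds for Deep Periodic Networks with Unbounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A single sine neuron has infinite VC dimension, so the classical weight-independent generalization bounds do not apply to networks with periodic activations. We show that these networks nevertheless have only logarithmic capacity at any positive resolution. Fix an architecture of any depth that mixes analytic periodic activations with piecewise-polynomial ones and ends in standard non-periodic layers. We prove that, as the weights range over all real values, the joint laws of a uniform input and its output can be covered by $\varepsilon^{-C}$ Wasserstein balls of radius $\varepsilon$. Consequently, the VC dimension at input margin $\sigma$ is $\mathcal O(\log(1/\sigma))$. This order is attained, whereas super-expressive networks on $[0,1]^d$ reach order $\sigma^{-d}$. Smoothing the input at scale $\sigma$ gives a uniform generalization bound $\mathcal O(\sqrt{\log(N/\sigma)/N})$ from $N$ samples, again with no restriction on the weights.

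## 1 Introduction

Periodic activations are used in SIRENs (Sitzmann et al., 2020), Fourier-feature networks (Tancik et al., 2020) and Snake networks (Ziyin et al., 2020). They are also the textbook exception to parameter counting. A ReLU or sigmoid architecture has finite VC dimension however large its weights are, but the one-parameter family $\operatorname{sign}(\sin\omega x)$ does not (Anthony and Bartlett, 1999).

Depth makes matters worse. A fixed sine architecture with two hidden layers can fit arbitrary values on every finite set to any accuracy (Yarotsky, 2023). If $\arcsin$ is also allowed, a fixed architecture approximates every continuous function uniformly (Yarotsky, 2021). Such activation families are called *super-expressive*. Yarotsky (2023) conjectured that sine alone is not super-expressive, and pointed out that models which fit all finite sets without being universal seem especially dangerous for generalization.

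We study the quantitative problem behind these observations:

> *How much information can a deep periodic network with unrestricted weights store if its input is resolved only to scale $\sigma$?*

The trivial upper bound is $\mathcal O(\sigma^{-d})$ bits, and super-expressive networks attain it. Non-universality alone does not exclude a capacity of the same order. Nor can one simply discard large weights, since neurons of enormous frequency can cancel and leave a slowly varying signal.

We show that the answer is $\mathcal O(\log(1/\sigma))$ bits for every architecture, and that this order is sharp.

**Summary of Contributions.** Theorem 4.1 is a covering bound that holds uniformly over all real weights. From it we derive the sharp order of the robust VC dimension (Theorem 4.2) and a distribution-free generalization bound under input smoothing (Theorem 4.3). As applications, periodic generators can be learned at a nearly parametric rate, and the Lipschitz targets within reach of an architecture have only logarithmic entropy. The latter is a quantitative strengthening of Yarotsky's conjecture.

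*Table 1: Capacity of a fixed architecture with unrestricted weights.*

| Model | VC dimension | VC dimension at margin $\sigma$ | Log covering number of input–output laws |
|---|---|---|---|
| Standard non-periodic networks | $\mathcal O(1)$ | $\mathcal O(1)$ | $\mathcal O(\log(1/\varepsilon))$ |
| **Periodic networks (this paper)** | can be $\infty$ | $\mathcal O(\log(1/\sigma))$, attained | $\mathcal O(\log(1/\varepsilon))$ |
| Super-expressive networks | $\infty$ | $\Theta(\sigma^{-d})$ | $\Omega(\varepsilon^{-d})$ |

## 2 Related Work

**Weight-Independent Capacity Bounds.** Such bounds are known for piecewise-polynomial networks (Goldberg and Jerrum, 1995; Bartlett et al., 2019) and Pfaffian networks (Karpinski and Macintyre, 1997). These methods admit sine only when its argument is bounded. Recent statistical guarantees for activations with a periodic branch likewise keep a bound on the weights (Li et al., 2026). We know of no earlier weight-independent improvement on $\mathcal O(\sigma^{-d})$ for sine networks of arbitrary depth.

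**Expressivity of Periodic Activations.** ReLU–sine networks with $W$ weights approximate Lipschitz functions to accuracy $e^{-c\sqrt W}$ (Yarotsky and Zhevnerchuk, 2020). Universal formulas of fixed size were built by Laczkovich and Ruzsa (2000), Yarotsky (2021) and Zhang et al. (2022). The closest earlier work is Yarotsky (2023). It proves non-universality for networks with one layer of transcendental activations such as sine, and for two-hidden-layer sine networks with one neuron in the second layer.

**Margins and Noise.** Our robust dimension is the $\mathrm{VC}_{\mathcal U}$ dimension studied by Montasser et al. (2019) and Attias et al. (2022). Input smoothing is the basis of the certification method of Cohen et al. (2019). Fathollah Pour and Ashtiani (2022) control capacity by adding noise between layers. Here only the input is perturbed, and all internal computations are exact.

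**Analytic Tools.** Our small-value estimate extends the qualitative content of the Turán–Nazarov inequality (Nazarov, 1994) to nested periodic functions. The use of valency to obtain Bernstein inequalities follows Roytwarf and Yomdin (1997). The alternative between equidistribution and a rational relation is in the spirit of the factorization theorem of Green and Tao (2012).

**Paper Overview.** Section 3 defines the model and Section 4 states the results. Section 5 presents the lemmas and a technical version of the main theorem. Appendix A contains the proofs.

## 3 Preliminaries

### 3.1 Notation

Vectors carry the maximum norm $|\cdot|$, and $\|g\|$ is the supremum norm of a function. We write $\mathbb T=\mathbb R/\mathbb Z$ and $e(t)=e^{2\pi it}$, and denote Lebesgue measure by $\operatorname{vol}$. The variable $U$ is uniform on $[0,1]^d$. Constants $C$ may change from line to line and never depend on the weights.

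The Wasserstein distance $W_1(\mu,\nu)$ is the supremum of $\int g\,d(\mu-\nu)$ over $1$-Lipschitz $g$. Equivalently, it is the least expected distance under a coupling.

### 3.2 Background

**Definable Maps.** *Definable* means definable in a fixed o-minimal structure containing the restrictions of analytic functions to compact boxes. By Speissegger (1999), we may assume that it also contains $\exp$ and $\operatorname{erf}$. Fixed compositions of arithmetic, comparisons, sigmoids, GELUs, softmax, normalization and $\arcsin$ are then definable. We use three standard facts.

- **(O1)** The members of a definable family of sets have a uniformly bounded number of connected components. A definable function is Borel and almost everywhere continuous (van den Dries, 1998).
- **(O2)** A definable family has finite VC dimension (Laskowski, 1992). By Sauer's lemma, it cuts out at most $(K+1)^C$ subsets of any $K$ points.
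- **(O3)** For a definable family of subsets of $[0,1]^s$ and $0<\delta<1$, the $\delta$-neighbourhood of the boundary of each member has volume at most $C\delta$. This follows from the covering bounds for tame sets of dimension below $s$ (Yomdin and Comte, 2004, Chapters 3–5).

**Robust VC Dimension.** A class of binary classifiers *$\sigma$-shatters* $x_1,\dots,x_m\in[0,1]^d$ if, for every $b\in\{0,1\}^m$, some member equals $b_i$ throughout $\{x\in[0,1]^d:|x-x_i|\le\sigma\}$ for all $i$. The largest such $m$ is $\mathrm{VC}_\sigma$.

### 3.3 Definition: The Periodic Network Model

**Definition 3.1 (Periodic Networks).** An *architecture* consists of a finite list of gates and a head. Starting from an input $x\in\mathbb R^d$ and parameters $w\in\mathbb R^q$, each gate applies to earlier values one of the following:

- a sum or a product;
- the step function $I_{(0,\infty)}$;
- a fixed real-analytic function $\rho:\mathbb R\to\mathbb R$ of period $1$ (a *periodic gate*).

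The *head* is a definable map $H$ with values in $[0,1]^p$. It is applied to the list of all inputs, parameters and gate values, and its result is $f_w(x)$.

Sine, ReLU, PReLU, piecewise-polynomial activations and hard routing may thus be interleaved freely. Any definable trainable layers may follow the last periodic gate. We write $\mu_w$ for the law of $(U,f_w(U))$.

## 4 Main Results

Our first result says that the laws $\mu_w$ form a set of finite box dimension.

**Theorem 4.1 (Weight-Independent Covering Bound).** *For every architecture there is $C$ with the following property. For each $0<\varepsilon\le1/2$ there is $\mathcal W_\varepsilon\subset\mathbb R^q$ with $\#\mathcal W_\varepsilon\le\varepsilon^{-C}$ and*
$$\sup_{w\in\mathbb R^q}\ \min_{w'\in\mathcal W_\varepsilon}W_1(\mu_w,\mu_{w'})\le\varepsilon .$$

Although it concerns uniform inputs, its consequences are distribution-free.

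**Theorem 4.2 (The Robust VC Dimension Is Logarithmic).** *Let $0<\sigma\le1/2$.*

1. *Every architecture with values in $\{0,1\}$ satisfies $\mathrm{VC}_\sigma\le C\log(1/\sigma)$, where $C$ depends only on the architecture.*
2. *For every integer $b\ge0$ there is an architecture with $\mathcal O(b+1)$ gates, two of them sines, such that for all $\sigma$,*
$$\mathrm{VC}_\sigma\ge2^b\left\lfloor\frac{\log_2(1/\sigma)-b-4}{3}\right\rfloor .$$

Next, let $Z\in\mathbb R^d$ have a Lipschitz density and a finite first moment, for example a Gaussian vector. Put $S_\sigma f(x)=\mathbb E f(x+\sigma Z)$.

**Theorem 4.3 (Smoothed Periodic Networks Generalize).** *Fix $Z$ and an architecture with $p=1$. There is $C$ such that, for $0<\varepsilon,\sigma\le1/2$, the class $\{S_\sigma f_w\}_w$ has a uniform $\varepsilon$-cover on $[0,1]^d$ of size at most $(\varepsilon\sigma)^{-C}$.*

*In particular, let $(X_i,T_i)_{i\le N}$, $N\ge2$, be i.i.d. with $X_i\in[0,1]^d$. Let $\ell$ be a $[0,1]$-valued loss that is $1$-Lipschitz in its first argument. With probability at least $1-\delta$,*
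$$\sup_{w\in\mathbb R^q}\Big|\mathbb E\,\ell(S_\sigma f_w(X),T)-\frac1N\sum_{i=1}^N\ell(S_\sigma f_w(X_i),T_i)\Big|\le\frac2N+\sqrt{\frac{C\log(N/\sigma)+\log(2/\delta)}{2N}} .$$

### 4.1 Discussion

**Very Little Noise Suffices.** The bound vanishes whenever $\sigma=e^{-o(N)}$. This scale cannot be improved in general. If $|Z|\le1$ and $\sigma=e^{-cN}$, the smoothed versions of the networks in Theorem 4.2(2) realize all binary labellings of $\Omega(N)$ points.

**Super-Expressive Networks Behave Differently.** A fixed universal architecture has infinite VC dimension (see Kratsios et al., 2024), and a margin helps only trivially. Take $\Theta(\sigma^{-d})$ disjoint closed $\sigma$-balls and a continuous function with prescribed values $\pm1$ on them. Any approximation within $1/2$ has the prescribed signs, so $\mathrm{VC}_\sigma=\Theta(\sigma^{-d})$.

**The Hypotheses Matter.** The universal network of Yarotsky (2021) needs only sine and the triangle wave $\arcsin\circ\sin$. Hence "analytic" cannot be replaced by "piecewise analytic" in Definition 3.1. For the same reason, arbitrary definable maps cannot be allowed between periodic gates.

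### 4.2 Application: Generative Models and Limits of Approximation

Let $\nu_w$ be the law of $f_w(U)$.

**Corollary 4.4 (Learning Periodic Generators).** *For every architecture there is an estimator $\hat w$ with the following guarantee. Given $N\ge2$ samples from any law $P$ on $[0,1]^p$, with probability at least $1-\delta$,*
$$W_1(P,\nu_{\hat w})\le3\inf_wW_1(P,\nu_w)+C\sqrt{\log(N/\delta)/N}.$$

**Corollary 4.5 (Few Lipschitz Targets Are Within Reach).** *Let $p=1$. The $1$-Lipschitz functions within $L^1$-distance $\varepsilon$ of $\{f_w\}_w$ are covered by $\varepsilon^{-C}$ balls of $L^1$-radius $3\varepsilon$.*

Covering all $1$-Lipschitz maps $[0,1]^d\to[0,1]$ takes $\exp(\Omega(\varepsilon^{-d}))$ such balls. Clipping to $[0,1]$ is a valid head, so no fixed sine or ReLU–sine architecture is universal, even in $L^1$.

## 5 Overview of Derivation

We show that all frequencies beyond a power of $1/\varepsilon$ can be replaced by independent random angles, once their resonances have been accounted for. What remains can be counted by classical methods.

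### 5.1 Technical Definitions

**Circuits.** A *circuit* is a list of sum, product and periodic gates, with real inputs and parameters. Every architecture can be rewritten as a circuit followed by a head. To do so, make one copy of the gate list for each assignment of values to the step gates. The head then selects the unique assignment consistent with the computed signs.

**Gauges.** Fix a non-principal ultrafilter on $\mathbb N$. We work with sequences indexed by $n$, usually suppress the index, and understand each inequality to hold for almost all $n$. A *gauge* is a sequence $R_n\ge2$. For non-negative sequences, write
$$a\preceq b\ \text{ if }a\le R^Cb\text{ for some }C,\qquad a\prec b\ \text{ if }a\le R^{-C}b\text{ for every }C .$$
Write $a\asymp b$ if $a\preceq b\preceq a$. For $b>0$, exactly one of $a\preceq b$ and $b\prec a$ holds.

As in Robinson's and Colombeau's asymptotic calculi, $a$ is *moderate* if $|a|\preceq1$ and *negligible* if $|a|\prec1$. For $R\equiv2$, these mean bounded and tending to zero.

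**Definition 5.1 (Slow Functions).** Let $y=(x,\theta)\in Y=[0,1]\times\mathbb T^m$. The *slow functions* form the smallest class of sequences of real functions on $Y$ that:

- contains $x$ and all sequences of constants;
- is closed under sums and products;
- contains $\rho(k\cdot\theta+B)$ whenever $\rho$ is analytic of period $1$, $k$ is a moderate integer vector, and $B$ is slow with $\|B\|\preceq1$.

The amplitude of a slow function is unrestricted. The class is closed under partial derivatives, setting an angle to zero, and multiplying an angle by a moderate integer. Each slow function is computed on $[0,1]^{1+m}$ by one fixed circuit whose periodic gates have moderate arguments.

A gauge is *admissible* if, for every non-zero slow $G$ and every $A>0$, there is $C$ such that
$$\operatorname{vol}\{|G|\le R^{-C}\|G\|\}\le R^{-A}.\tag{1}$$

**Definition 5.2 (Frames).** Split the angles into blocks $\theta^1,\dots,\theta^r$, and put $y^{\le t}=(x,\theta^1,\dots,\theta^t)$. For each block let $\psi^t$ be a vector of slow functions of $y^{\le t-1}$. Define a curve $\gamma:[0,1]\to Y$ recursively by
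$$\theta^t=\psi^t(y^{\le t-1})\bmod1 .$$
Define, also recursively,
$$D=\partial_x+\sum_t\omega^t\cdot\nabla_{\theta^t},\qquad\omega^t=D\psi^t,$$
so that $(G\circ\gamma)'=(DG)\circ\gamma$. These data form a *frame* if there are speeds $1=\Lambda_0\prec\Lambda_1\prec\dots\prec\Lambda_r$ with
$$\|k\cdot\omega^t\|\asymp\Lambda_t\quad\text{for every moderate integer vector }k\ne0.\tag{2}$$

### 5.2 Why High Frequencies Act as Noise: Proof Sketch

We begin with circuits whose periodic gates wind a limited number of times.

**Lemma 5.3 (Bernstein Inequalities).** *Fix a circuit with one input $x\in[0,1]$ and output $g$. Consider the parameters for which the argument of every periodic gate has oscillation at most $M$, where $M\ge2$.*

1. *There are $C_M$ and a connected complex neighbourhood $\Omega_M$ of $[0,1]$ on which every such $g$ is holomorphic with $|g|\le C_M\|g\|$.*
2. *There is $C$, independent of $M$, with $\|g'\|\le M^C\|g\|$.*

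Applying part 2 on coordinate lines gives, for slow functions $G$ of $y^{\le t}$ in any frame,
$$\|\nabla G\|\preceq\|G\|,\qquad\|DG\|\preceq\Lambda_t\|G\|.\tag{3}$$

The next two lemmas write an arbitrary circuit as a slow function of equidistributed angles.

**Lemma 5.4 (Equidistribution).** *For an admissible gauge and any frame, the law of $\gamma(U)$ is at negligible $W_1$-distance from the uniform law on $Y$.*

**Lemma 5.5 (Factorization).** *Fix an admissible gauge, a one-input circuit and any sequence of parameters. There is a frame in which every gate value equals $G\circ\gamma$ for a slow function $G$ built from the circuit's own activations.*

We use these lemmas twice. The gauge $R\equiv2$ is admissible by complex analysis, and factorization in this gauge gives a small-value estimate on every interval. Iterating that estimate across scales makes it polynomial, which yields the next lemma.

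**Lemma 5.6 (Self-Improvement).** *Every gauge is admissible.*

The second use takes $R$ of order $1/\varepsilon$. Fix a head $H$, a circuit $\Gamma$ with $s$ inputs and designated outputs, and an integer $a$. For a number $R\ge2$, let $\mathcal F(\Gamma,a,R)$ consist of the maps
$$F=H\circ G:[0,1]^s\to[0,1]^p,$$
where $G$ is computed by $\Gamma$ with parameters for which all arguments of periodic gates lie in $[-R^a,R^a]$ throughout the cube. We identify $[0,1]\times\mathbb T^{s-1}$ with $[0,1]\times[0,1)^{s-1}$.

**Lemma 5.7 (Bounded-Frequency Models).** *There is $C=C(H,\Gamma,a)$ such that the following hold for all $R\ge2$.*

1. *If a law $\lambda$ on $[0,1]\times\mathbb T^{s-1}$ satisfies $W_1(\lambda,\operatorname{vol})\le R^{-C}$, then $W_1(F_\#\lambda,F_\#\operatorname{vol})\le2/R$ for all $F\in\mathcal F(\Gamma,a,R)$.*
2. *The laws $F_\#\operatorname{vol}$ split into at most $R^C$ groups of $W_1$-diameter at most $5/R$.*

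**Theorem 5.8 (Replacing Frequencies by Noise – Technical Version of Theorem 4.1).** *Fix a one-input circuit followed by a head $H$. There are finitely many circuits $\Gamma_1,\dots,\Gamma_J$ and an integer $a$ with the following property. For every $R\ge2$ and every $w$, some $F\in\bigcup_j\mathcal F(\Gamma_j,a,R)$ satisfies*
$$W_1(\nu_w,F_\#\operatorname{vol})\le2/R .$$

Several inputs are reduced to one by a Lissajous curve.

## 6 Conclusion

At input resolution $\sigma$, a fixed periodic architecture stores only $\mathcal O(\log(1/\sigma))$ bits, regardless of its weights. Subexponentially small input noise therefore restores uniform generalization, although the unsmoothed class may fit every finite data set.

## Limitations and Future Work

The proof uses compactness and gives no explicit value of $C$. Theorem 4.2(2) shows that $C$ must grow at least exponentially with the number of gates, and we do not know whether this is its true growth. We do not treat division or exponentials placed before a periodic gate. The estimator in Corollary 4.4 is not claimed to be computationally efficient.

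## A Appendix: Proofs

### A.1 Proof of Theorem 4.1

**Proof of Lemma 5.3.** Both parts use induction on the number of periodic gates.

*Step 1 – Bounded Valency.* Let $u$ be the argument of a periodic gate. Then $u-\lfloor u(0)\rfloor$ has norm at most $M+1$. It is the output of a circuit with fewer periodic gates and one more parameter. By induction, it is uniformly bounded on a fixed complex neighbourhood of $[0,1]$.

By Cauchy's estimates, there is a thin open rectangle $\Omega'\supset[0,1]$ on which all these shifted arguments stay in a fixed compact rectangle near which the activations are holomorphic. The functions $g|_{\Omega'}$ are therefore holomorphic and belong to one definable family.

By (O1), there is $v$ such that every non-constant $g$ takes each value at no more than $v$ points of $\Omega'$. Perturbing the value gives the same bound with multiplicity.

*Step 2 – The Complex Bound.* Cartwright's theorem (Hayman, 1994, Chapter 2) states that a $v$-valent function $h=\sum_j a_jz^j$ on the unit disc satisfies
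$$|h(z)|\le A(v)\max_{j\le v}|a_j|\,(1-|z|)^{-2v}.$$
By chaining discs, a family of $v$-valent functions that is uniformly bounded near one point of $\Omega'$ is locally uniformly bounded on $\Omega'$.

Let $\Omega_M\supset[0,1]$ be an open rectangle with compact closure in $\Omega'$. If part 1 failed, there would be non-constant $g_n$ with $\sup_{\Omega_M}|g_n|=1$ and $\|g_n\|\to0$. By Montel's theorem, a subsequence converges locally uniformly on $\Omega'$. Its limit vanishes on $[0,1]$ but has maximum modulus $1$ on $\overline{\Omega_M}$, which is impossible.

*Step 3 – Polynomial Dependence on $M$.* The induction hypothesis for part 2, applied to $u-u(0)$, gives $\|u'\|\le M^{C'}$ for every argument $u$. On each subinterval of length $M^{-C'}$, all arguments thus have oscillation at most $1$. Rescale this subinterval to $[0,1]$, which adds only an affine map to the circuit. Part 1 with $M=2$ and Cauchy's estimate give $\|g'\|\le C''M^{C'}\|g\|$. ∎

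**Proof of Lemma 5.4.** Call a sequence of functions *regular* if its supremum norm and Lipschitz constant are moderate. We show by induction on $t$ that, for regular functions $\chi$ of $y^{\le t}$,
$$\Big|\int_0^1\chi(\gamma(x))\,dx-\int_Y\chi\Big|\prec1.\tag{4}$$
Taking $\chi$ to attain the $W_1$-distance then proves the lemma. For $t=0$ the difference is zero. For $t\ge1$, write $y^{\le t}=(z,\theta)$ with $\theta=\theta^t$.

*Step 1 – Reduction to One Frequency.* Fix $A$. A Fejér mean in $\theta$ of moderate degree approximates $\chi$ uniformly within $R^{-A}$. Its coefficients are regular functions of $z$, and the induction hypothesis handles its constant term.

The number of remaining terms is moderate, and we may select the one with the largest integral for each $n$. It therefore suffices to show that
$$\mathcal I=\int_0^1a(\gamma(x))\,e\big(k\cdot\psi^t(\gamma(x))\big)\,dx$$
is negligible whenever $a(z)$ is regular and $k\ne0$ is moderate.

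*Step 2 – Removing Stationary Points.* Put $h=k\cdot\omega^t/\Lambda_t$. By (2) and (3), $h$ is regular and $\|h\|\asymp1$. Given $A'$, admissibility provides $\eta=R^{-C}$ with $\operatorname{vol}\{|h|\le2\eta\}\le R^{-A'}$.

Let $\beta=\min\{1,(|h|/\eta-1)_+\}$. This is a regular function of $z$. By induction, replacing $a$ by $a\beta$ changes $\mathcal I$ by at most $\|a\|R^{-A'}$ plus a negligible term.

*Step 3 – Integration by Parts.* The function $b=a\beta/h$, extended by zero, is regular. The $z$-coordinates of $\gamma$ move at speed $\preceq\Lambda_{t-1}$, so $b\circ\gamma$ has Lipschitz constant $\preceq\Lambda_{t-1}$. The remaining integral has modulus
$$\frac1{2\pi\Lambda_t}\Big|\int_0^1b(\gamma(x))\,\frac{d}{dx}e\big(k\cdot\psi^t(\gamma(x))\big)\,dx\Big|\preceq\frac{\Lambda_{t-1}}{\Lambda_t}\prec1 .$$
Since $A'$ is arbitrary, $\mathcal I$ is negligible. ∎

The next lemma says that a slow function cannot depend strongly on a block of angles without moving faster than that block. It fails for the triangle wave, whose motion can be cancelled by a linear function on half of each period.

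**Lemma A.1 (Dependence Forces Speed).** *Fix an admissible gauge, a frame and $t\ge1$. Let $\Phi(z,\theta)$ be a slow function of $y^{\le t}$, where $\theta=\theta^t$, and put $\Phi^0(z)=\Phi(z,0)$. Then*
$$\Lambda_t\|\Phi-\Phi^0\|\preceq\|D\Phi\|.$$
*By (1), if $\Phi\neq\Phi^0$, then $|D\Phi|$ is this large, up to a moderate factor, outside a set of volume $R^{-A}$, for any prescribed $A$.*

*Proof.* Assume $c=\|\Phi-\Phi^0\|>0$ and put $\Psi=(\Phi-\Phi^0)/c$. Let $\Psi_k(z)$ be its Fourier coefficients in $\theta\in\mathbb T^{m_t}$. Since $\Psi(z,0)=0$,
$$\Psi=\sum_{k\ne0}\Psi_k(z)\big(e(k\cdot\theta)-1\big),\qquad\text{so}\qquad\sum_{k\ne0}\|\Psi_k\|\ge\tfrac12 .$$
Repeated use of (3) gives $\|\Psi_k\|\le R^C|k|^{-m_t-1}$. The frequencies beyond a moderate cutoff therefore contribute at most $1/4$ to the last sum. Hence $\|\Psi_k\|\asymp1$ for some moderate $k\ne0$.

The Lipschitz constant of $\Psi_k$ is moderate, so $|\Psi_k|\ge\|\Psi_k\|/2$ on a set of volume $\succeq1$. By (1) and (2), this set contains a point $z$ with $|k\cdot\omega^t(z)|\succeq\Lambda_t$.

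The coefficients of $D$ acting on $y^{\le t}$ do not depend on $\theta$. The $k$-th Fourier coefficient of $D\Psi$ at $z$ is therefore
$$2\pi i\,\big(k\cdot\omega^t(z)\big)\Psi_k(z)+(D\Psi_k)(z).$$
The first term has modulus $\succeq\Lambda_t$, and the second has modulus $\preceq\Lambda_{t-1}\prec\Lambda_t$. As $D\Phi^0$ is independent of $\theta$, this expression is also the $k$-th coefficient of $D\Phi/c$. Thus $\|D\Phi\|/c\succeq\Lambda_t$. ∎

**Proof of Lemma 5.5.** Start with the frame that has no angles, and process the gates in order. Sums and products need no change of frame.

*Step 1 – Refining a Frame.* We use two operations. The first adds an angle while preserving (2). The second *divides block $t$* by a moderate positive integer $l$: it replaces $\psi^t$ by $\psi^t/l$, and substitutes $l\theta^t$ for $\theta^t$ in all existing functions, including the later phases.

Division preserves slowness, the supremum norms of the substituted functions, their values along $\gamma$, and the action of $D$. It replaces $\omega^t$ by $\omega^t/l$, so it also preserves (2).

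Suppose the argument of the next periodic gate is $\Phi\circ\gamma$ with $\Phi$ slow. It suffices to refine the frame so that, along $\gamma$,
$$\Phi\equiv k\cdot\theta+B\pmod1,\qquad k\text{ a moderate integer vector},\quad B\text{ slow},\quad\|B\|\preceq1.\tag{5}$$
The gate is then represented by the slow function $\rho(k\cdot\theta+B)$. Representations of the form (5) can be added, and they survive further refinements.

*Step 2 – The Induction.* We prove (5) by induction on $t$, for slow functions $\Phi$ of $y^{\le t}$ with $\|D\Phi\|\prec\Lambda_{t+1}$. For $t=r$ the last condition is omitted, so that case covers every $\Phi$.

If $\Lambda_t\prec\|D\Phi\|$, insert a new block immediately after block $t$. Give it one angle, with phase $\Phi$ and speed $\|D\Phi\|$. The result is a frame, and (5) holds with $B=0$.

Assume from now on that $\|D\Phi\|\preceq\Lambda_t$. If $t=0$, take $B=\Phi-\lfloor\Phi(0)\rfloor$, which is moderate by the mean value theorem.

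If $t\ge1$, Lemma A.1 gives $\|\Phi-\Phi^0\|\preceq1$. By (3), it follows that $\|D\Phi^0\|\preceq\Lambda_t$. It remains to represent $\Phi^0$, which depends only on $y^{\le t-1}$.

*Step 3 – Independence or Resonance.* Suppose that
$$\|l\,D\Phi^0-k\cdot\omega^t\|\succeq\Lambda_t$$
for every moderate integer vector $(l,k)\ne0$. Append to block $t$ an angle with phase $\Phi^0$. Condition (2) holds for the enlarged block, and $\Phi^0$ has the form (5).

Otherwise, this norm is $\prec\Lambda_t$ for some moderate $(l,k)\ne0$. Condition (2) forces $l\ne0$, and we may take $l>0$. Put
$$\Phi_1=\Phi^0-k\cdot\psi^t/l$$
and divide block $t$ by $l$. Along the new curve, $\Phi^0\equiv k\cdot\theta^t+\Phi_1\pmod1$. The function $\Phi_1$ is slow, depends only on $y^{\le t-1}$, and satisfies $\|D\Phi_1\|\prec\Lambda_t$. The induction hypothesis applies to it.

No step introduces a new activation into the phases or the gate representations. ∎

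**Proof of Lemma 5.6.**

*Step 1 – From Lines to Cubes.* We use the coordinatewise argument familiar from Kleinbock and Margulis (1998). Let $G\not\equiv0$ be continuous on $[0,1]^s$. Suppose that each non-zero restriction $g$ to a full coordinate segment satisfies $\operatorname{vol}\{|g|\le\eta\|g\|\}\le\delta$. Then
$$\operatorname{vol}\{|G|\le\eta^s\|G\|\}\le s\delta.\tag{6}$$
Indeed, start at a maximizer of $|G|$ and resample its coordinates uniformly, one at a time. As long as the current value is non-zero, the next value of $|G|$ exceeds $\eta$ times the current one with conditional probability at least $1-\delta$.

*Step 2 – The Gauge $R\equiv2$ Is Admissible.* The coordinate restrictions of a slow function satisfy Lemma 5.3(1) with a fixed $M$. After normalization, the non-zero ones lie in a compact subset of $C[0,1]$ consisting of non-zero analytic functions. Each member has finitely many zeros. By compactness, for every $\delta>0$ a single $\eta>0$ works in Step 1 for all of them. Now (6) gives (1).

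*Step 3 – A Bound on Every Interval.* Fix any one-input circuit. We claim that there is $\eta\in(0,1)$ such that, for all parameters with output $g\not\equiv0$ and all bounded intervals $I$,
$$\operatorname{vol}\{x\in I:|g(x)|\le\eta\sup_I|g|\}\le\tfrac14\operatorname{vol}I.\tag{7}$$
Otherwise, choose counterexamples $g_n$ for $\eta=1/n$ and rescale their intervals to $[0,1]$. Lemma 5.5 with $R\equiv2$ gives $g=G\circ\gamma$. In particular, $0<\|g\|\le\|G\|$.

By Step 2, there is a fixed $\eta>0$ with $\operatorname{vol}\{|G|\le2\eta\|G\|\}\le1/8$. The function
$$\chi=\min\Big\{1,\Big(2-\frac{|G|}{\eta\|G\|}\Big)_+\Big\}$$
is regular by (3). Hence (4) gives $\operatorname{vol}\{|g_n|\le\eta\|g_n\|\}\le1/4$ for almost all $n$. This is a contradiction for $n>1/\eta$.

*Step 4 – Iteration Across Scales.* We use the stopping-time argument of John and Nirenberg (1961). Let
$$E_j=\{x\in[0,1]:|g(x)|\le\eta^j\|g\|\},\qquad j\ge1 .$$
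By (7), $\operatorname{vol}E_j\le1/4$. Up to a null set, $E_{j+1}$ is covered by the maximal dyadic intervals $I$ in which its density exceeds $1/4$. The parent of such an interval has density at most $1/4$, so the density in $I$ is at most $1/2$.

If $\sup_I|g|\ge\eta^j\|g\|$, then (7) would bound the density in $I$ by $1/4$. Thus $I\subset E_j$. Summing over these disjoint intervals gives $\operatorname{vol}E_{j+1}\le\frac12\operatorname{vol}E_j$, and so $\operatorname{vol}E_j\le2^{-j}$.

Now let $R$ be any gauge and let $G$ be a non-zero slow function of $s$ variables. Its coordinate restrictions come from $s$ fixed circuits. By (6), there is $\eta>0$, independent of $n$, with
$$\operatorname{vol}\{|G|\le\eta^{js}\|G\|\}\le s2^{-j}\qquad\text{for all }j\ge1 .$$
Taking $j=\lceil\log_2(sR^A)\rceil$ proves (1). ∎

**Proof of Lemma 5.7.** Cover $[0,1]^p$ by the half-open grid cells $Q$ of side $1/R$. Let $v$ be the parameter vector of $\Gamma$, and let $j$ be an integer vector with one entry per periodic gate. Let $S(v,j,Q)$ be the set of $y\in[0,1]^s$ at which the arguments of the periodic gates have integer parts $j$ and $F(y)\in Q$.

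These sets belong to one definable family, independent of $R$. Indeed, one evaluates the $i$-th periodic gate as $\rho(u-j_i)$, subject to $0\le u-j_i<1$, and treats $j$ and the description of $Q$ as real parameters. For $F\in\mathcal F(\Gamma,a,R)$, a fixed collection of at most $R^C$ pairs $(j,Q)$ suffices, and the corresponding sets partition the cube.

*Part 1.* Let $\mathcal Z$ be the union of their boundaries, which includes the boundary of the cube. By (O3), its $\delta$-neighbourhood has volume at most $R^{C'}\delta$.

Suppose $W_1(\lambda,\operatorname{vol})\le\delta^2$, and optimally couple $y\sim\operatorname{vol}$ with $y'\sim\lambda$. Outside an event of probability $(1+R^{C'})\delta$, the two points are within $\delta$ of each other and $y$ is farther than $\delta$ from $\mathcal Z$. They then lie in the same set $S(v,j,Q)$, so $|F(y)-F(y')|\le1/R$. Taking $\delta=1/(R(1+R^{C'}))$ proves part 1.

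*Part 2.* Let $\lambda$ be uniform on a grid of at most $R^C$ points, fine enough for part 1. For each $v$, record whether $y\in S(v,j,Q)$ for all grid points $y$ and all relevant pairs $(j,Q)$. There are polynomially many triples in $R$, so (O2) gives polynomially many distinct records.

Two maps with the same record differ by at most $1/R$ at every grid point. By part 1, their laws under $\operatorname{vol}$ are within $5/R$. ∎

**Proof of Theorem 5.8.** There are countably many circuits that use the given activations and have the number of outputs required by $H$. Enumerate them as $\Gamma_1,\Gamma_2,\dots$.

If the theorem fails, then for each $n$ there are $R_n\ge2$ and $w_n$ such that $\nu_{w_n}$ is farther than $2/R_n$ from $F_\#\operatorname{vol}$ for every
$$F\in\bigcup_{j\le n}\mathcal F(\Gamma_j,n,R_n).$$
The gauge $(R_n)$ is admissible by Lemma 5.6. Lemma 5.5 gives $f_{w_n}=H\circ G_n\circ\gamma_n$, where $G$ is a vector of slow functions. Hence there are fixed $j,a$ with $F_n=H\circ G_n\in\mathcal F(\Gamma_j,a,R_n)$ for almost all $n$.

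Lemmas 5.4 and 5.7(1) give $W_1(\nu_{w_n},(F_n)_\#\operatorname{vol})\le2/R_n$ for almost all $n$. This is a contradiction for $n\ge\max\{j,a\}$. ∎

**Proof of Theorem 4.1.** Append the input, clipped to $[0,1]^d$, to the output of the head. It then suffices to cover the laws $\nu_w$.

*Step 1 – One Input.* By Theorem 5.8 and Lemma 5.7(2), these laws split into at most $R^C$ groups of diameter at most $9/R$. Take $R=9/\varepsilon$ and select one parameter vector from each non-empty group.

*Step 2 – Several Inputs.* Let $\Theta$ be uniform on $\mathbb T^d$ and put
$$V_j=\frac{1+\cos2\pi\Theta_j}{2},\qquad h(V)=\prod_{j=1}^d2\sqrt{V_j(1-V_j)}\in[0,1].$$
Let $\tilde\nu_w$ be the law of $(f_w(V),h(V))$. Each $V_j$ has density $1/(\pi\sqrt{v(1-v)})$, so
$$\mathbb E\,g(f_w(U))=(\pi/2)^d\,\mathbb E\big[g(f_w(V))h(V)\big].$$
If $g$ is $1$-Lipschitz with $g(0)=0$, then $(a,b)\mapsto g(a)b$ is $2$-Lipschitz on $[0,1]^{p+1}$. Therefore
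$$W_1(\nu_w,\nu_{w'})\le2(\pi/2)^d\,W_1(\tilde\nu_w,\tilde\nu_{w'}).\tag{8}$$

Now substitute $\Theta=(Kx,K^2x,\dots,K^dx)$, where $x$ is uniform on $[0,1]$ and $K$ is a new parameter. This defines one fixed architecture with a single input.

As $K\to\infty$ through the integers, every non-trivial Fourier coefficient of this $\Theta$ is eventually zero. Its law thus converges to the uniform law on $\mathbb T^d$. For fixed $w$, all gate arguments are bounded on the cube, so $f_w$ is definable there and almost everywhere continuous. Hence $\tilde\nu_w$ is a $W_1$-limit of output laws of the one-input architecture.

The finitely many closed balls from Step 1 therefore cover all $\tilde\nu_w$. Group the parameters by these balls, choose one representative per group, and apply (8). ∎

### A.2 Proofs of Theorems 4.2 and 4.3

**Proof of Theorem 4.3.** Let $\kappa$ be the density of $Z$, which is bounded because it is Lipschitz. Put $L=1+4\mathbb E|Z|/\varepsilon$. For $x\in[0,1]^d$, the point $x+\sigma Z$ leaves $[-L,L]^d$ with probability at most $\varepsilon/4$.

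Consider the architecture $u\mapsto f_w(L(2u-\mathbf 1))$, with $L$ as an additional parameter. The contribution of $[-L,L]^d$ to $S_\sigma f_w(x)$ is the integral of
$$(u,v)\mapsto v\,\Big(\frac{2L}{\sigma}\Big)^d\kappa\Big(\frac{L(2u-\mathbf 1)-x}{\sigma}\Big)$$
against the input–output law of this architecture. This test function has Lipschitz constant at most $K=C(L/\sigma)^{d+1}$, uniformly in $x$, where we take $C\ge1$.

By Theorem 4.1, the parameters $w$ split into $(\varepsilon\sigma)^{-C}$ groups whose laws have diameter at most $\varepsilon/(2K)$. Within a group, the smoothed functions differ uniformly by at most $\varepsilon/2+\varepsilon/4$. This proves the covering bound.

For the deviation bound, take $\varepsilon=1/N$ and apply Hoeffding's inequality with a union bound over the cover. ∎

**Proof of Theorem 4.2.** For part 1, choose $Z$ with a Lipschitz density supported in $[-1,1]^d$. Precompose the network with clipping to $[0,1]^d$, which uses only step, sum and product gates.

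If $f_w$ has a constant label on the $\sigma$-ball around $x_i$ in the cube, then $S_\sigma f_w(x_i)$ equals that label. A $\sigma$-shattered set of size $m$ thus gives $2^m$ smoothed functions at mutual distance $1$. Theorem 4.3 with $\varepsilon=1/3$ yields $2^m\le(3/\sigma)^C$.

For part 2, we combine a binary routing tree with constant-size experts, as in Kratsios et al. (2024), and the irrational-winding lookup of Yarotsky (2021). Only the first input coordinate is used. Let
$$s=\lfloor(\log_2(1/\sigma)-b-4)/3\rfloor$$
and assume $s\ge1$. We shatter the points
$$x_{j,i}=2^{-b}(j+8^{-i}),\qquad0\le j<2^b,\quad1\le i\le s .$$

*Step 1 – Routing.* Put $u_0=x$, and for $l=1,\dots,b$ let
$$\beta_l=I_{(0,\infty)}(2u_{l-1}-1),\qquad u_l=2u_{l-1}-\beta_l .$$
If $x=2^{-b}(j+u)$ with $0<u<1$, then $u_b=u$ and the $\beta_l$ are the binary digits of $j$. For a fixed transcendental number $\tau$, another $\mathcal O(b+1)$ gates compute
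$$\tau^j=\prod_{l=1}^b\big(1+\beta_l(\tau^{2^{b-l}}-1)\big).$$
The network outputs $I_{(0,\infty)}(\sin2\pi\omega_ju)$, where $\omega_j=8^s(1+\sin(2\pi w\tau^j))/2$.

*Step 2 – Choosing the Frequencies.* Fix a labelling and an index $j$. Require $\omega8^{-i}\bmod1$ to lie in $[1/8,3/8]$ if $x_{j,i}$ has label $1$, and in $[5/8,7/8]$ otherwise.

The requirement for $i=s$ holds on an interval of length $8^s/4$ inside $[0,8^s]$. An interval of length $8^i/4$ spans two periods of the requirement for $i-1$, so it contains a full interval on which that requirement holds. All $s$ requirements therefore hold on an interval $I_j\subset[0,8^s]$ of length $2$.

The powers of $\tau$ are rationally independent. By Kronecker's theorem, a single real $w$ gives $\omega_j\in I_j$ for every $j$.

*Step 3 – The Margin.* Moving $x_{j,i}$ by at most $\sigma$ moves $u$ by at most $8^{-s}/16$. This keeps $u$ in $(0,1)$ and changes $\omega_ju$ by at most $1/16$. The output is therefore unchanged. ∎

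### A.3 Proofs of Corollaries 4.4 and 4.5

**Proof of Corollary 4.4.** We use the minimum-distance method of Yatracos (1985). Let $\mathcal W=\mathcal W_{1/N}$. For each pair $w,w'\in\mathcal W$, choose a $1$-Lipschitz function attaining $W_1(\nu_w,\nu_{w'})$. Let $\Delta(\mu,\nu)$ be the maximum of $|\int g\,d(\mu-\nu)|$ over these functions.

Let $P_N$ be the empirical law, and let $\hat w\in\mathcal W$ minimize $\Delta(\nu_w,P_N)$. For every $w\in\mathcal W$,
$$W_1(\nu_{\hat w},\nu_w)=\Delta(\nu_{\hat w},\nu_w)\le2\Delta(\nu_w,P_N)\le2W_1(\nu_w,P)+2\Delta(P,P_N).$$
There are at most $N^{2C}$ test functions, each of oscillation at most $1$. Hoeffding's inequality thus gives $\Delta(P,P_N)\le C\sqrt{\log(N/\delta)/N}$ with probability at least $1-\delta$. The triangle inequality and the covering property of $\mathcal W$ finish the proof. ∎

**Proof of Corollary 4.5.** For $1$-Lipschitz $g$, the function $(u,v)\mapsto|v-g(u)|$ is $2$-Lipschitz. Its integral against $\mu_w$ is $\|f_w-g\|_{L^1}$. By Theorem 4.1,
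$$\min_{w'\in\mathcal W_\varepsilon}\|f_{w'}-g\|_{L^1}\le\inf_w\|f_w-g\|_{L^1}+2\varepsilon .$$
The balls of radius $3\varepsilon$ around the functions $f_{w'}$, $w'\in\mathcal W_\varepsilon$, form the required cover. ∎
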